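# Dimension-Free Locally Private Inference on Spheres and Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many participants are needed to infer one coordinate of a manifold-valued population minimiser under local differential privacy. The sandwich variance obtained from Gaussian-perturbed tangent gradients does not grow with the dimension $d$, and in flat space this accuracy is attained for every $d$. We show that it is not attained for Fréchet means on spheres and hyperbolic spaces. With $n$ tangent Gaussian messages, arbitrary adaptive queries in a fixed working region and any estimator, the error in one coordinate is at least $cn^{-C/\log(d/n)}$ whenever $d\ge Cn$. The obstruction disappears if queries may leave the manifold. A one-pass recursion without retraction has root-$n$ error and asymptotically exact confidence intervals for every fixed linear contrast, with no restriction on $d$ and under pure privacy. It covers Fréchet means, robust centres, directional location and principal components. For general well-conditioned losses, no sequentially interactive pure-private protocol has such a guarantee.

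## 1 Introduction

Mean directions, principal axes and intrinsic averages are often computed from records that are both sensitive and high-dimensional. The reported conclusion usually concerns a few numbers, such as the loading of one measurement or the distance between a population centre and a reference point. Each is a scalar summary of the minimiser $x_\star$ of

$$F(x)=\mathbb E\{\ell(x,Y)\},\qquad x\in M,$$

where $M$ is a Riemannian manifold of dimension $d$.

Chang, Jiang and Hu (2026) developed locally private inference for such targets. In their main implementation, each participant releases one Riemannian gradient with Gaussian noise of scale $\sigma$. A summary with derivative $J$ then has limiting variance

$$JH^{-1}(\Sigma_0+\sigma^2I)H^{-1}J^{\mathsf T},\tag{1}$$

where $H$ is the Hessian and $\Sigma_0$ the score covariance. Their theory fixes $d$, yet (1) is bounded independently of $d$ when the scores, $J$ and $H^{-1}$ are bounded. By contrast, private estimation of a whole bounded mean vector has squared error of order $d/(n\varepsilon^2)$ (Duchi et al., 2018). Can a scalar summary be estimated with the accuracy suggested by (1) when $d$ exceeds $n$?

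For a Euclidean mean it can, by averaging the messages. For Fréchet means in constant nonzero curvature, the answer depends on the release. We prove that tangent Gaussian messages allow no polynomial rate once $d/n\to\infty$, and no consistent estimate once $d\ge n^{1+c}$ for a fixed $c>0$. A different release, with the same privacy guarantee and one message per participant, gives root-$n$ inference in every dimension.

The second protocol never retracts. Its iterates may be far from the manifold because they accumulate noise in all $d$ directions. A fresh participant, however, uses only one inner product with the iterate, and the noise in that inner product is small. The constraint is enforced through an additional private scalar in the message, and the norm of the iterate is never computed.

Previous work on private manifold statistics reduces the cost of privacy from the ambient to the intrinsic dimension (Reimherr et al., 2021; Han et al., 2024; Pautrel et al., 2026). Inference in fixed dimension is also available under central privacy (Jiang et al., 2026), and recent methods give confidence regions for the whole parameter from Riemannian gradient paths (Chang, Hu and Liu, 2026; Chang, Hu and Mostajeran, 2026). For scalar summaries, our results remove the intrinsic dimension as well.

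The closest Euclidean idea is that unconstrained private learning can have excess risk independent of the ambient dimension (Jain and Thakurta, 2014; Song et al., 2021; Li et al., 2022). Butucea et al. (2023) use interaction in a related way for quadratic functionals, and Duchi and Ruan (2024) treat locally private functionals in fixed dimension. Our recursion extends the self-normalising rule of Oja (1982), and uses the averaging of Polyak and Juditsky (1992) and batch means (Chen et al., 2020). The lower bound starts from moment matching (Lepski et al., 1999; Cai and Low, 2011); Kong and Valiant (2018) find related sublinear thresholds for independent samples. To handle adaptive queries, we continue the likelihood of the entire transcript analytically in one participant's latent variable.

Section 2 describes the protocol and assumptions. Section 3 states the upper and lower bounds, Section 4 treats the statistical models, and Section 5 concludes. Proofs are in Appendices S.1–S.4.

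## 2 Methodology

### 2.1 Geometric and statistical setup

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For $\kappa\in\{1,-1\}$, put

$$[x,y]=x^0y^0+\kappa\sum_{j=1}^dx^jy^j,\qquad M=\{x\in\mathbb R^{d+1}:[x,x]=1\},$$

with $x^0>0$ when $\kappa=-1$. The metric $\kappa[\cdot,\cdot]$ on $T_xM=\{v:[x,v]=0\}$ makes $M$ the sphere $\mathbb S^d$ or the hyperbolic space $\mathbb H^d$. The public reference point is $o=(1,0,\ldots,0)$.

Observations are independent with common law $P$ on $\mathbb R^{d+1}$. We consider losses $\ell(x,y)=\phi([x,y])$. With $w=-\kappa\phi'$, the Riemannian gradient is

$$g(x,y)=-w(t)(y-tx),\qquad t=[x,y].\tag{2}$$

For the Fréchet loss $\operatorname{dist}(x,y)^2/2$, we have $g(x,y)=-\operatorname{Log}_xy$. The weight at distance $\theta$ is $\theta/\sin\theta$ or $\theta/\sinh\theta$, and in both geometries

$$w(t)=\int_0^\infty\frac{dp}{t+\cosh p},\qquad t>-1.\tag{3}$$

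### 2.2 Local privacy and ambient randomisation

Each participant sends one message through a kernel $Q$ chosen from the public history. The protocol is $(\varepsilon,\delta)$-locally private if $Q(A\mid y)\le e^\varepsilon Q(A\mid y')+\delta$ for every history, event $A$ and pair of records. Pure privacy means $\delta=0$.

Suppose records satisfy $|y|\le B$. By a smooth cutoff outside the range relevant to the model, take $w$ to be $C^2$ with compact support. For any query $x\in\mathbb R^{d+1}$, define

$$\psi(x,y)=\bigl(w(t)y,\ w(t)t\bigr)\in\mathbb R^{d+2},\qquad t=[x,y].$$

However large $x$ is,

$$|\psi(x,y)|\le G:=\max\Bigl\{1,\ \sup_t|w(t)|\sqrt{B^2+t^2}\Bigr\}.$$

Either of two randomisers may be used. The first releases $Z\sim\mathsf N(\psi,\sigma^2I)$, where $\sigma\ge G$ is calibrated to sensitivity $2G$ (Balle and Wang, 2018). The second is a Gaussian version of the half-space mechanism of Duchi et al. (2018). Its output has density

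$$1+\tanh(\varepsilon/2)\,\frac{|\psi|}{G}\operatorname{sign}\langle z,\psi\rangle\tag{4}$$

with respect to $\mathsf N(0,\sigma^2I)$, where $\sigma=G\sqrt{\pi/2}\coth(\varepsilon/2)$. Ratios of the densities (4) are at most $e^\varepsilon$, so this release is purely private. Direct integration gives mean $\psi$ and second moment $\sigma^2I$. Both randomisers are unbiased, and their unit projections are sub-Gaussian with scale $O(\sigma)$.

### 2.3 Unretracted averaging and private inference

**Point estimation.** Put $(U(x),u(x))=\mathbb E\psi(x,Y)$ and

$$\Psi(x)=U(x)-u(x)x.$$

By (2), $\Psi=-\nabla F$ on $M$. Throughout the ambient space,

$$[x,\Psi(x)]=u(x)(1-[x,x]).\tag{5}$$

The mean flow is therefore attracted to $M$ where $u>0$.

**Algorithm 1.** Choose a gain $\gamma$, a block length $b$ and a number of blocks $K$. Set $T=(K+1)b$, $m=\lfloor n/T\rfloor$ and $x_0=o$.

1. For $k=0,\ldots,T-1$, send $x_k$ to $m$ fresh participants. Average their messages to obtain $(\widehat U_k,\widehat u_k)$, and set
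$$x_{k+1}=x_k+\gamma(\widehat U_k-\widehat u_kx_k).\tag{6}$$
2. For $j=1,\ldots,K$, form $\bar x^{(j)}=b^{-1}\sum_{k=jb}^{(j+1)b-1}x_k$.
3. Return these block means and their average $\bar x$.

**Confidence intervals.** For a contrast $a\in\mathbb R^{d+1}$, report

$$\langle a,\bar x\rangle\pm z_{1-\alpha/2}\,\widehat{\rm se}(a),\qquad \widehat{\rm se}(a)^2=\frac{1}{K(K-1)}\sum_{j=1}^K\langle a,\bar x^{(j)}-\bar x\rangle^2,\tag{7}$$

where $z_{1-\alpha/2}$ is the normal quantile. The protocol does not use $a$, so one transcript serves every contrast chosen independently of it.

### 2.4 Assumptions

**Assumption 1 (Identification).** The function $w\in C_c^2(\mathbb R)$ and the positive constants $B,R,\mu$ are fixed, with $R<\pi/2$ on the sphere. We have $|Y|\le B$. There is $x_\star\in M$ with $\operatorname{dist}(o,x_\star)\le R$ and $\nabla F(x_\star)=0$ such that

$$\langle-\operatorname{Log}_xx_\star,\nabla F(x)\rangle_x\ge\mu\operatorname{dist}(x,x_\star)^2\quad\text{whenever }\operatorname{dist}(x,x_\star)\le R.\tag{8}$$

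Moreover, $\lambda:=u(x_\star)\ge\mu$.

**Assumption 2 (Tuning).** With $N=n/\sigma^2\to\infty$,

$$\gamma\to0,\qquad K\to\infty,\qquad\gamma^2b\to\infty,\qquad\gamma b/\log N\to\infty,\qquad T^2/N\to0.$$

Condition (8) is the monotonicity condition of Chang, Jiang and Hu (2026), imposed on a ball containing the initial point. The choice $K=\lceil\log N\rceil$, $\gamma=1/K$, $b=K^3$ satisfies Assumption 2 with $O(\log^4N)$ rounds. Neither assumption involves $d$. In the upper bounds, $c$ and $C$ denote positive constants depending only on $(w,B,R,\mu)$.

For a unit vector $a$, introduce the seminorm

$$\|v\|_a^2=\int[v,y]^2\,P(dy)+\langle a,v\rangle^2.$$

It is used only in the analysis. Write

$$\zeta_k=\widehat U_k-U(x_k),\qquad\zeta_k'=\widehat u_k-u(x_k),\qquad\eta_k=\|\zeta_k\|_a+|\zeta_k'|.$$

**Theorem 1 (Stability).** *Under Assumption 1, if $\gamma\le c$ and $\eta_j\le c$ for all $j<k$, then*

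$$\|x_k-x_\star\|_a\le Ce^{-c\gamma k}+C\gamma\sum_{j<k}e^{-c\gamma(k-j)}\eta_j.$$

The Euclidean norm of the batch noise is of order $\sigma\sqrt{d/m}$, whereas $\eta_k$ is of order $\sigma/\sqrt m$. Only the smaller quantity matters for stability.

## 3 Theoretical results

### 3.1 Asymptotic normality in every dimension

Let $L=-D\Psi(x_\star)$, which is invertible by Lemma S.1. Put

$$a^\sharp=\bigl(L^{-\mathsf T}a,\ -\langle L^{-\mathsf T}a,x_\star\rangle\bigr),\qquad V_a=\operatorname{Var}\langle a^\sharp,Z\rangle,$$

where $Z$ is a fresh participant's message at the query $x_\star$.

**Theorem 2 (Dimension-free inference).** *Suppose Assumptions 1 and 2 hold. Let $d$, $P$ and the unit vector $a$ vary arbitrarily with $n$. Then $c\sigma^2\le V_a\le C\sigma^2$, and*

$$\frac{\sqrt n\,\langle a,\bar x-x_\star\rangle}{\sqrt{V_a}}\Rightarrow\mathsf N(0,1),\qquad\frac{n\,\widehat{\rm se}(a)^2}{V_a}\to_P1.$$

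*Hence the coverage of (7) tends to $1-\alpha$, uniformly in $d$, $P$ and $a$.*

With (4) and $\varepsilon\le1$, the interval has length of order $1/(\varepsilon\sqrt n)$ as soon as $n\varepsilon^2\to\infty$. For Fréchet means this order is optimal. Laws on one geodesic segment already contain the bounded scalar mean problem of Duchi et al. (2018).

**Theorem 3 (Simultaneous accuracy).** *Under the same assumptions, for all sufficiently large $n$, uniformly in $d$, $P$, unit $a$ and $1\le\beta\le N/T^2$,*

$$\Pr\Bigl\{|\langle a,\bar x-x_\star\rangle|>C\sigma\sqrt{\beta/n}\Bigr\}\le(T+2)e^{-\beta}.$$

*If $T^2\log(dT)=o(N)$, the largest coordinate error is therefore $O_P\{\sigma\sqrt{\log(dT)/n}\}$.*

The estimate should not be normalised afterwards. Any $\widehat x\in\mathbb S^d$ satisfies $|\widehat x-x_\star|^2=-2\langle x_\star,\widehat x-x_\star\rangle$. A sphere-valued estimate that was accurate for every fixed contrast would thus have to recover the whole vector.

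### 3.2 A lower bound for tangent Gaussian messages

Fix positive $r,R_{\rm q},\sigma$, with $r<\pi/6$ and $r+R_{\rm q}<\pi$ on the sphere. Let $\mathcal P_r$ contain all laws on the closed geodesic ball of radius $r$ about $o$. Their Fréchet means satisfy Assumption 1 with common constants, as shown in Section 4.2.

In a *tangent Gaussian protocol*, participant $j$ receives a point $q_j\in M$ with $\operatorname{dist}(o,q_j)\le R_{\rm q}$ and releases

$$g(q_j,Y_j)+\sigma Z_j,$$

where $Z_j$ is a fresh standard Gaussian vector in $T_{q_j}M$. The query may be any measurable function of earlier messages and public randomness. The class contains the symmetric-pair, trajectory and half-sample procedures of Chang, Jiang and Hu (2026) with their Gaussian randomiser. Additional independent noise is post-processing, so adaptively chosen covariances $\succeq\sigma^2I$ are also covered.

**Theorem 4 (Lower bound).** *For the Fréchet loss on $\mathbb S^d$ or $\mathbb H^d$, there are $c,C>0$ depending only on $(r,R_{\rm q},\sigma)$ with the following property. If $d\ge Cn$, every tangent Gaussian protocol and every real-valued estimator $\widehat h$ satisfy*

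$$\sup_{P\in\mathcal P_r}\Pr\Bigl\{|\widehat h-\langle o,x_\star\rangle|\ge c\,n^{-C/\log(d/n)}\Bigr\}\ge\frac13.$$

The coordinate is known to the protocol in advance. It is the cosine or hyperbolic cosine of the distance from $o$ to the mean. If $d=n\log n$, its error cannot decay like any power of $n$. If $d=n^{1.01}$, it cannot be estimated consistently. Algorithm 1 has root-$n$ error on the same class in both cases.

The location of the transition is correct up to factors $d^{o(1)}$ on $\mathbb H^d$. When $R_{\rm q}\ge r$, the strongly convex stochastic-gradient bound of Zhang and Sra (2016), applied with gradient second moment $O(d)$, gives geodesic error $O_P(\sqrt{d/n})$ from tangent Gaussian messages.

### 3.3 Extensions and limitations

The same construction gives a weaker obstruction for a principal loading.

**Corollary 1.** *On $\mathbb S^d$, take $w(t)=t$, and let $x_\star$ be the leading eigenvector of $\mathbb E(YY^{\mathsf T})$ with $\langle o,x_\star\rangle>0$. There is $c=c(r,R_{\rm q},\sigma)>0$ such that, if $n\le c\sqrt d$, every tangent Gaussian protocol and estimator satisfy*

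$$\sup_{P\in\mathcal P_r}\Pr\{|\widehat h-\langle o,x_\star\rangle|\ge c\}\ge1/3.$$

Theorem 2 uses the fact that each loss depends on $x$ through one inner product. Bounded derivatives and good conditioning alone do not suffice. To see this, let each participant hold a positive-semidefinite matrix $A$ of operator norm at most one, with loss $-x^{\mathsf T}Ax/2$ on $\mathbb S^d$.

**Proposition 1.** *Let $d$ be even and $\varepsilon\le1$. Consider all laws for which $\mathbb EA$ has leading eigengap at least $1/2$ and a leading unit eigenvector with $\langle o,x_\star\rangle\ge4/5$. Any sequentially interactive $(\varepsilon,0)$-locally private protocol that estimates $\langle o,x_\star\rangle$ within $0.03$ with probability at least $3/4$ on this class needs $n\ge cd^{1/3}$, for a universal $c>0$.*

This is a consequence of the communication lower bound of Klartag and Regev (2011). The reduction uses rejection sampling as in Bassily and Smith (2015); see also Joseph et al. (2020).

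## 4 Statistical applications

### 4.1 Directional location and principal components

Suppose the target is within angle $R<\pi/2$ of $o$. For directional location, $w=1$, $x_\star=\mathbb EY/|\mathbb EY|$ and $\lambda=|\mathbb EY|$. At angle $\theta$ from the target, the left side of (8) equals $\lambda\theta\sin\theta$.

For principal components, $w(t)=t$. If $\lambda_1>\lambda_2$ are the two leading eigenvalues of $\mathbb E(YY^{\mathsf T})$, then $\lambda=\lambda_1$. The left side of (8) is at least $(\lambda_1-\lambda_2)\theta\sin\theta\cos\theta$.

**Corollary 2.** *Theorems 2 and 3 apply to these models when $|Y|\le B$ and $|\mathbb EY|$, respectively $\lambda_1-\lambda_2$, is bounded away from zero.*

In both models $L$ is block diagonal, equal to $H$ on the tangent space and $2\lambda$ on its complement. For Gaussian messages and $a\perp x_\star$, it follows that

$$V_a=a^{\mathsf T}H^{-1}(\Sigma_0+\sigma^2I)H^{-1}a.$$

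This is (1), now valid in every dimension, with $\sigma$ calibrated to $\psi$.

### 4.2 Fréchet means and robust centres

For $P\in\mathcal P_r$, the Fréchet mean is unique and lies within distance $r$ of $o$ (Afsari, 2011). Take $R=r$, so that distances from the ball in (8) to the data are at most $3r$.

A loss $f\{\operatorname{dist}(x,y)\}$ has radial Hessian eigenvalue $f''(\theta)$. Its other eigenvalues equal $f'(\theta)\cot\theta$ on the sphere and $f'(\theta)\coth\theta$ in hyperbolic space. This transverse eigenvalue is exactly $w(t)t$. A common lower bound for these eigenvalues therefore gives both (8) and $\lambda\ge\mu$.

**Corollary 3.** *Theorems 2 and 3 apply on $\mathcal P_r$ to:*

1. *Fréchet means on $\mathbb S^d$, with $r<\pi/6$ and $\mu=3r\cot(3r)$;*
2. *Fréchet means on $\mathbb H^d$, with any fixed $r$ and $\mu=1$;*
3. *pseudo-Huber centres on $\mathbb H^d$, with $f(\theta)=\rho^2\{(1+\theta^2/\rho^2)^{1/2}-1\}$ and $\mu=(1+9r^2/\rho^2)^{-3/2}$.*

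In the third case the centre lies in the data ball because projection onto that ball does not increase any distance to the data. Corollaries 2 and 3 cover the four nonlinear models simulated by Chang, Jiang and Hu (2026). Their other two designs have affine scores.

## 5 Concluding remarks

On spheres and hyperbolic spaces, one coordinate of a Fréchet mean can be inferred privately with a sample size independent of the dimension. Tangent Gaussian messages require $d^{1-o(1)}$ participants for the same task, although their fixed-dimensional limiting variance gives no sign of this cost.

The constants have not been optimised, and we make no claim about performance at a particular sample size. Theorem 4 concerns additive Gaussian perturbation of unclipped tangent gradients, and we have not proved a matching upper bound for that class when $d>n$. Whether dimension-free inference holds for intrinsic means on higher-rank spaces, such as positive-definite matrices with the affine-invariant metric, is not settled here.

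## S.1 Stability in the data seminorm

Write $\|\cdot\|=\|\cdot\|_a$ and $\Delta_k=x_k-x_\star$. Assumption 1 gives $|x_\star|\le C$.

**Lemma S.1.** *Under Assumption 1:*

*(a) $\|v\|\le C|v|$. For any random vector $\zeta$ and $p\ge2$,*
$$(\mathbb E\|\zeta\|^p)^{1/p}\le C\sup_{|v|=1}(\mathbb E|\langle v,\zeta\rangle|^p)^{1/p}.$$

*(b) For all $x,x',v\in\mathbb R^{d+1}$,*
$$\|\Psi(x)-\Psi(x')\|\le C(1+\|x'\|)\|x-x'\|,\qquad\|\Psi(x_\star+v)+Lv\|\le C\|v\|^2.$$

*(c) For $\gamma\le c$, we have $\|(I-\gamma L)^kv\|\le Ce^{-\mu\gamma k/2}\|v\|$. The Euclidean operator norms of $L$ and $L^{-1}$ are at most $C$, and $\|L^{-1}v\|\le C\|v\|$.*

*Proof.* Part (a) follows from $|Y|\le B$ and Minkowski's integral inequality in $L^{p/2}$.

The functions $w(t)$ and $tw(t)$ are bounded together with their first two derivatives. Hence $(U,u)$ is bounded. Its increment between $x$ and $x'$ has Euclidean norm at most $C\|x-x'\|$, and its first-order Taylor remainder has Euclidean norm at most $C\|x-x'\|^2$. Expanding the product $u(x)x$ proves (b). It also gives

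$$L=\lambda I+L_0,\qquad L_0v=\{Du(x_\star)v\}x_\star-DU(x_\star)v,\qquad|L_0v|\le C\|v\|.\tag{S.1}$$

In particular, $L$ has bounded Euclidean operator norm.

Differentiating (5) at $x_\star$ gives $[x_\star,Lv]=2\lambda[x_\star,v]$. Since $\Psi=-\nabla F$ on $M$, the matrix of $L$ on $T_{x_\star}M\oplus\mathbb Rx_\star$ is block upper triangular, with diagonal blocks $H$ and $2\lambda$. Condition (8) implies $H\succeq\mu I$. The rotation or Lorentz boost carrying $o$ to $x_\star$ and its inverse have Euclidean norm at most $e^R$. Consequently, for $\gamma\le c$,

$$|(I-\gamma L)^kv|\le C(1+\gamma k)e^{-\mu\gamma k}|v|.$$

Apply this bound and (S.1) to the identity

$$(I-\gamma L)^kv=(1-\gamma\lambda)^kv-\gamma\sum_{j<k}(1-\gamma\lambda)^j(I-\gamma L)^{k-1-j}L_0v.$$

The seminorm of the right side is at most $C(1+\gamma k)^2e^{-\mu\gamma k}\|v\|$, which proves the first claim in (c). The bounds on the inverse follow from $L^{-1}=\gamma\sum_{k\ge0}(I-\gamma L)^k$. ∎

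**Proof of Theorem 1.** The recursion is

$$x_{k+1}=x_k+\gamma\{\Psi(x_k)+\zeta_k-\zeta_k'x_k\}.$$

Define $\|v\|_*=\sup_{k\ge0}e^{\mu\gamma k/2}\|(I-\gamma L)^kv\|$. Lemma S.1(c) gives

$$\|v\|\le\|v\|_*\le C\|v\|,\qquad\|(I-\gamma L)v\|_*\le e^{-\mu\gamma/2}\|v\|_*.$$

By Lemma S.1(b), there is a constant $\rho\in(0,1]$ such that $\|\Delta_k\|_*\le\rho$ implies

$$\|\Delta_{k+1}\|_*\le e^{-\mu\gamma/4}\|\Delta_k\|_*+C\gamma\eta_k.\tag{S.2}$$

If the $\eta_k$ are below a sufficiently small constant, an iterate that enters this neighbourhood stays there.

To prove entry, let $X(t)$ solve $X'=\Psi(X)$ with $X(0)=o$. This is the gradient flow on $M$, and (8) gives $\operatorname{dist}\{X(t),x_\star\}\le Re^{-\mu t}$. Thus $|X|$, $|X'|$ and $|X''|$ are bounded, and $\|X(t)-x_\star\|_*\le\rho/2$ after a constant time $t_0$.

Put $\delta_k=\|x_k-X(\gamma k)\|$. When $\eta_k\le1$, Lemma S.1(b) and $\|x_k\|\le C+\delta_k$ give

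$$\delta_{k+1}\le(1+C\gamma)\delta_k+C\gamma(\gamma+\eta_k),\qquad\delta_0=0.$$

Choose the constant bounding $\gamma$ and the $\eta_j$ small enough. Grönwall's inequality then gives $\|x_k-X(\gamma k)\|_*\le\rho/2$ for $k\le k_0=\lceil t_0/\gamma\rceil$. Up to that time $\|\Delta_k\|\le C$, which is the asserted bound after enlarging $C$. At $k_0$ the iterate is in the invariant neighbourhood, and iterating (S.2) finishes the proof. ∎

## S.2 Proofs of the inferential guarantees

Put $\tau^2=\sigma^2/m\sim T/N$. Given the past, $(\zeta_k,\zeta_k')$ is centred and its unit projections are sub-Gaussian with scale $C\tau$. Lemma S.1(a) and Markov's inequality yield

$$(\mathbb E\eta_k^p)^{1/p}\le C\tau\sqrt p,\qquad\Pr(\eta_k>C\tau\sqrt\beta)\le e^{-\beta},\tag{S.3}$$

for $p\ge2$ and $\beta\ge1$. Define the martingale differences

$$\xi_k=\langle a,L^{-1}(\zeta_k-\zeta_k'x_\star)\rangle=\langle a^\sharp,(\zeta_k,\zeta_k')\rangle.$$

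Lemma S.1(c) gives $c\le|a^\sharp|\le C$.

Rewrite the recursion as

$$L\Delta_k=\gamma^{-1}(\Delta_k-\Delta_{k+1})+(\zeta_k-\zeta_k'x_\star)+\{\Psi(x_k)+L\Delta_k-\zeta_k'\Delta_k\}.$$

Apply $\langle a,L^{-1}\cdot\rangle$ and sum over $\mathcal I=\{k_1,\ldots,k_2-1\}$, where $b\le k_1<k_2\le T$. By Lemma S.1,

$$\begin{aligned}\sum_{k\in\mathcal I}\langle a,\Delta_k\rangle&=\sum_{k\in\mathcal I}\xi_k+\varrho_{\mathcal I},\\|\varrho_{\mathcal I}|&\le\frac C\gamma(\|\Delta_{k_1}\|+\|\Delta_{k_2}\|)+C\sum_{k\in\mathcal I}(\|\Delta_k\|^2+\eta_k^2).\end{aligned}\tag{S.4}$$

**Proof of Theorem 2.** Let $\mathcal A$ be the event that all $\eta_k$ satisfy the hypothesis of Theorem 1. By (S.3), $\Pr(\mathcal A^c)\le CT\tau^2\to0$. Since $e^{-c\gamma b}\le\tau$ eventually, Theorem 1 and Minkowski's inequality give

$$\mathbb E(\|\Delta_k\|^41_{\mathcal A})\le C\tau^4,\qquad b\le k\le T.$$

Uniformly over $|\mathcal I|\ge b$, Assumption 2 therefore implies

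$$\{\mathbb E(\varrho_{\mathcal I}^21_{\mathcal A})\}^{1/2}\le C(\tau/\gamma+|\mathcal I|\tau^2)=o(\tau|\mathcal I|^{1/2}).\tag{S.5}$$

The conditional variance of $\xi_k$ is $V(x_k)/m$. For the two randomisers, $V(x)$ equals, respectively,

$$\sigma^2|a^\sharp|^2+\operatorname{Var}\langle a^\sharp,\psi(x,Y)\rangle\quad\text{and}\quad\sigma^2|a^\sharp|^2-\langle a^\sharp,\mathbb E\psi(x,Y)\rangle^2.$$

In the second case $G^2\le2\sigma^2/\pi$. In both cases,

$$c\sigma^2\le V(x)\le C\sigma^2,\qquad|V(x)-V_a|\le C\min(1,\|x-x_\star\|).$$

Thus $\mathbb E|V(x_k)/V_a-1|\to0$ uniformly for $k\ge b$. Also $\mathbb E\xi_k^4\le C\tau^4$. The conditional variance and Lyapunov conditions of the martingale central limit theorem hold for $(KbV_a/m)^{-1/2}\sum_{k=b}^{T-1}\xi_k$. Equations (S.4)–(S.5) and $Kbm/n\to1$ give the normal limit.

Let $M_j$ be the sum of the $\xi_k$ over block $j$, divided by $(bV_a/m)^{1/2}$. These are martingale differences, with bounded fourth moments by Burkholder's inequality. Their conditional second moments tend to one in $L^1$, uniformly in $j$. Orthogonality of martingale differences gives

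$$K^{-1}\sum_jM_j\to_P0,\qquad K^{-1}\sum_jM_j^2\to_P1.$$

By (S.5), the mean square of the identically normalised block remainders tends to zero in probability. The sample variance of $\langle a,\bar x^{(j)}\rangle$ is consequently $\{1+o_P(1)\}V_a/(bm)$, which proves consistency of the standard error. Uniformity follows because the sequence of problems was arbitrary. ∎

**Proof of Theorem 3.** With probability at least $1-Te^{-\beta}$, all $\eta_k\le C\tau\sqrt\beta$. This bound is $O(T^{-1/2})$, so Theorem 1 applies and gives $\|\Delta_k\|\le C\tau\sqrt\beta$ for $k\ge b$. For the full averaging window, (S.4) gives

$$|\varrho_{\mathcal I}|\le C(\tau\sqrt\beta/\gamma+T\tau^2\beta)\le C\tau\sqrt{T\beta},$$

using $\gamma^2T\to\infty$ and $T\tau^2\beta\le C$. Conditional sub-Gaussianity bounds the martingale sum by $C\tau\sqrt{T\beta}$ outside an event of probability $2e^{-\beta}$. Divide by $Kb$. The coordinate bound follows by a union bound. ∎

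## S.3 Proof of the tangent Gaussian lower bound

Constants in this section depend only on $(w,r,R_{\rm q},\sigma)$. Write $(\operatorname{cs},\operatorname{sn})=(\cos,\sin)$ on the sphere and $(\cosh,\sinh)$ in hyperbolic space. Put $y_0=\operatorname{cs}r$, $s_0=\operatorname{sn}r$ and $D=\lfloor d/2\rfloor$. Split vectors as $q=(q^0,q',q'')\in\mathbb R\times\mathbb R^D\times\mathbb R^{d-D}$.

For a law $\pi$ on $[s_0/4,s_0/2]$ and $v\in\mathbb R^D$ with $|v|\le2$, let $P_{\pi,v}$ be the law of

$$Y=\Bigl(y_0,\ Sv,\ \sqrt{s_0^2-S^2|v|^2}\,W\Bigr).$$

Here $S\sim\pi$, and $W$ is an independent uniform unit vector in $\mathbb R^{d-D}$. Every observation is at distance $r$ from $o$. Let $\mathbb T_\pi$ be the transcript law when a single $v\sim\mathsf N(0,I/D)$, conditioned on $|v|\le2$, is drawn before sampling.

### S.3.1 Moment matching with adaptive queries

Let $\mathcal J$ be the compact interval of values $[q,y]$ with $\operatorname{dist}(o,q)\le R_{\rm q}$ and $\operatorname{dist}(o,y)\le r$.

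**Lemma S.2.** *Suppose $w$ is real analytic near $\mathcal J$, and $\pi_0,\pi_1$ have equal moments of all orders below $k$. Put $\bar n=\max(n,\sqrt d)$. If $d\ge Cn$, every tangent Gaussian protocol satisfies*

$$\operatorname{TV}(\mathbb T_{\pi_0},\mathbb T_{\pi_1})\le C\sqrt{\bar n/d}+Cn\,(C\bar n/d)^{k/2},$$

*where $C$ does not depend on $k$.*

*Proof.* **Step 1: ambient messages.** The map $\Pi_qz=z-[q,z]q$ has norm at most $C_0$ from Euclidean space to $T_qM$, uniformly over admissible queries. Put $\omega=C_0w/\sigma$. By (2), a tangent message can be simulated from

$$\omega([q,Y])Y+\mathsf N(0,I)$$

by applying $-(\sigma/C_0)\Pi_q$ and adding independent Gaussian noise. It suffices to treat these ambient messages. Modify $\omega$ outside a neighbourhood of $\mathcal J$ to make it bounded and Lipschitz on $\mathbb R$. By convexity of total variation, we may fix all public randomness.

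**Step 2: removal of the last block.** Fix $v,S,q$ and put $\bar Y=(y_0,Sv,0)$. Write

$$\delta_W=\omega([q,Y])Y-\omega([q,\bar Y])\bar Y=\omega([q,\bar Y])(Y-\bar Y)+e_W,$$

where $|e_W|\le C|\langle q'',W\rangle|$. For an independent copy $W'$, let $X=\langle\delta_W,\delta_{W'}\rangle$. Then $\mathbb EX=|\mathbb Ee_W|^2\le C/d$, and

$$|X|\le C\bigl(|\langle W,W'\rangle|+|\langle q'',W\rangle|+|\langle q'',W'\rangle|\bigr).$$

Thus $X$ is bounded and $\mathbb EX^2\le C/d$. The chi-squared divergence of the message law from $\mathsf N\{\omega([q,\bar Y])\bar Y,I\}$ equals $\mathbb Ee^X-1\le C/d$.

The chain rule for relative entropy and Pinsker's inequality allow us to replace every $Y_j$ by $\bar Y_j$, at total variation cost $C\sqrt{n/d}$. The last block of each message is now pure noise and can be included in the fixed public randomness. We also remove the conditioning on $|v|\le2$, at cost $e^{-cd}$. Given $v$, $S_j$ and the past, the remaining message $(z_j^0,z_j)\in\mathbb R\times\mathbb R^D$ is Gaussian with identity covariance and mean

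$$\omega\bigl(q_j^0y_0+\kappa S_j\langle q_j',v\rangle\bigr)\,(y_0,S_jv).\tag{S.6}$$

**Step 3: a conditionally linear model.** Fix $S_1,\ldots,S_n$. Starting from $p_0=D$ and $\widehat v_0=0$, define

$$\begin{aligned}\omega_j&=\omega\bigl(q_j^0y_0+\kappa S_j\langle q_j',\widehat v_{j-1}\rangle\bigr),&\alpha_j&=S_j\omega_j,\\p_j&=D+\sum_{l\le j}\alpha_l^2,&\widehat v_j&=p_j^{-1}\sum_{l\le j}\alpha_lz_l.\end{aligned}\tag{S.7}$$

Consider the model in which the mean (S.6) is replaced by $(y_0\omega_j,\alpha_jv)$. Its coefficients are predictable, so the posterior of $v$ after $j$ messages is exactly $\mathsf N(\widehat v_j,I/p_j)$. Its relative entropy with respect to model (S.6), jointly in $v$ and the transcript, is at most

$$C\sum_j\mathbb E\bigl\{\langle q_j',v-\widehat v_{j-1}\rangle^2(1+|v|^2)\bigr\}\le Cn/d.$$

The expectation is in the new model, and the last bound is Cauchy–Schwarz. We pass to this model at another cost $C\sqrt{n/d}$.

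Let $\varphi_p(\cdot;\nu)$ denote the $\mathsf N(0,\nu I_p)$ density. After integrating out $v$, the transcript has density

$$\mathcal L=\prod_{j=1}^n\varphi_1(z_j^0-y_0\omega_j;1)\,\varphi_D(z_j-\alpha_j\widehat v_{j-1};\nu_j),\qquad\nu_j=1+\frac{\alpha_j^2}{p_{j-1}}.\tag{S.8}$$

Let $\mathcal E_j$ be the event that the matrix with columns $z_1,\ldots,z_j$ has operator norm at most $4\sqrt D$. These events decrease with $j$, and their definition does not involve the $S_l$. The full matrix is $v\alpha^{\mathsf T}$ plus a standard Gaussian matrix, with $|\alpha|\le C\sqrt n$. Gaussian norm concentration gives $\Pr(\mathcal E_n^c)\le Ce^{-cd}$ for all admissible $S_1,\ldots,S_n$.

**Step 4: one complex participant.** Fix $i$ and keep $S_j\in[s_0/4,s_0/2]$ for $j\ne i$. Let $S_i$ be complex, with

$$|S_i|\le\Lambda:=c_0\sqrt{D/\bar n}.$$

The constant $c_0\le1$ is chosen below. We then take $d/n$ large enough that $\Lambda\ge\max(1,s_0)$. Since $\bar n\ge\sqrt d$, we have $\Lambda^2\le\sqrt D\le\bar n$. Extend (S.7)–(S.8) holomorphically, with all products taken bilinearly and the transcript, hence the queries, held fixed. We claim that

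$$\int_{\mathcal E_n}|\mathcal L|\le C.\tag{S.9}$$

On a fixed convex complex neighbourhood of $\mathcal J$, the function $\omega$ is holomorphic with $|\omega|+|\omega'|\le C_1$. The point $q_j^0y_0$ lies in $\mathcal J$, being the average of $[q_j,y]$ over two opposite points at distance $r$ from $o$.

Suppose $|\omega_l|\le C_1$ for $l<j$. On $\mathcal E_{j-1}$,

$$\sum_{l<j}|\alpha_l|^2\le C\bar n,\qquad|p_{j-1}-D|\le D/2,\qquad|\widehat v_{j-1}|\le C\sqrt{\bar n/D}.$$

Hence $|S_j\langle q_j',\widehat v_{j-1}\rangle|\le Cc_0$, with $C$ independent of $c_0$. For small $c_0$, the next argument of $\omega$ lies in its complex neighbourhood. By induction these bounds hold at every step, and $\mathcal L$ is holomorphic near the closed disc for each transcript in $\mathcal E_n$.

We next bound the imaginary parts. Put $A_j^2=\sum_{l\le j}|\operatorname{Im}\alpha_l|^2$. Then $A_j=0$ for $j<i$, and $A_i\le C\Lambda$. Since $|\operatorname{Im}p_j|\le C\sqrt{\bar n}A_j$, on $\mathcal E_j$ we have

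$$|\operatorname{Im}\widehat v_j|\le C\frac{\sqrt D\,A_j}{D}+C\frac{\sqrt{\bar n}\,A_j}{D^2}\sqrt{D\bar n}\le\frac{CA_j}{\sqrt D}.$$

For $j>i$, $S_j$ is real and $\omega$ is real on the real axis. It follows that

$$|\operatorname{Im}\omega_j|+|\operatorname{Im}\alpha_j|\le CA_{j-1}/\sqrt D,\qquad A_j^2\le(1+C/D)A_{j-1}^2.$$

As $n\le D$, all $A_j\le C\Lambda$. On $\mathcal E_{j-1}$, the mean $b_j=(y_0\omega_j,\alpha_j\widehat v_{j-1})$ and variance in (S.8) therefore satisfy

$$\begin{array}{lll}|\operatorname{Im}b_j|\le C,&|\nu_j-1|\le C/\sqrt D,&j=i,\\[2pt]|\operatorname{Im}b_j|\le C/\sqrt{\bar n},&|\nu_j-1|\le C/D,&j>i.\end{array}$$

For $\zeta\in\mathbb C^p$ and $\operatorname{Re}\nu\ge1/2$, completing the square gives

$$\int_{\mathbb R^p}|\varphi_p(z-\zeta;\nu)|\,dz=\Bigl(\frac{|\nu|}{\operatorname{Re}\nu}\Bigr)^{p/2}\exp\Bigl(\frac{|\operatorname{Im}\zeta|^2}{2\operatorname{Re}\nu}\Bigr)\le e^{p|\operatorname{Im}\nu|^2+|\operatorname{Im}\zeta|^2}.$$

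Given a history in $\mathcal E_{j-1}$, the absolute integral of the $j$th factor in (S.8) is thus one for $j<i$, at most $C$ for $j=i$, and at most $e^{C/\bar n}$ for $j>i$. Integrating backwards and using $\mathcal E_j\subset\mathcal E_{j-1}$ proves (S.9).

**Step 5: replacement of the laws.** Expand $\mathcal L=\sum_{p\ge0}\mathcal L_pS_i^p$ on $\mathcal E_n$. Cauchy's formula and (S.9) give $\int_{\mathcal E_n}|\mathcal L_p|\le C\Lambda^{-p}$. The terms with $p<k$ cancel against $\pi_0-\pi_1$, so

$$\int_{\mathcal E_n}\Bigl|\int\mathcal L\,(\pi_0-\pi_1)(dS_i)\Bigr|\le C\sum_{p\ge k}\Bigl(\frac{s_0}{2\Lambda}\Bigr)^p\le C(C\bar n/d)^{k/2}.$$

This holds uniformly in the other latent variables. Replace $\pi_0$ by $\pi_1$ for one participant at a time. Adding the probability of $\mathcal E_n^c$ and the costs of Steps 2 and 3, once at each endpoint, proves the lemma. ∎

### S.3.2 Separation of the targets

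For $k\ge1$, put $h=s_0/(4k)$. Let $\pi_0$ and $\pi_1$ assign mass $2^{1-k}\binom kj$ to $s_0/4+jh$, for even and odd $j\in\{0,\ldots,k\}$ respectively. The mean value theorem for finite differences gives, for smooth real $f$,

$$\Bigl|\int f\,d(\pi_0-\pi_1)\Bigr|=2^{1-k}h^k|f^{(k)}(\bar s)|\tag{S.10}$$

for some $\bar s\in[s_0/4,s_0/2]$. In particular, moments of order below $k$ agree.

**Lemma S.3.** *For $|v|\in[1/2,2]$, the coordinate $\langle o,x_\star\rangle$ of the Fréchet mean of $P_{\pi_i,v}$ is a $C$-Lipschitz function $h_i(|v|)$. Moreover, $|h_0(1)-h_1(1)|\ge c_1^k$. The constants $C$ and $c_1\in(0,1)$ do not depend on $k$ or $d$.*

*Proof.* Uniqueness and orthogonal symmetry imply

$$x_\star=(\operatorname{cs}\theta,\ \operatorname{sn}\theta\,v/|v|,\ 0),\qquad|\theta|\le r.$$

Along this geodesic, $-dF/d\theta=\int f(\theta,|v|s)\,\pi_i(ds)$, where

$$f(\theta,s)=w(t)(s\operatorname{cs}\theta-y_0\operatorname{sn}\theta),\qquad t=y_0\operatorname{cs}\theta+\kappa s\operatorname{sn}\theta.$$

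The function $f$ is smooth on $[-r,r]\times[0,s_0]$, and $c\le d^2F/d\theta^2\le C$ by Section 4.2. The root is therefore Lipschitz in $|v|$. Denote its values at $|v|=1$ by $\theta_0$ and $\theta_1$. Since $f(0,s)=w(y_0)s\ge c$ on the supports of the $\pi_i$, both roots lie in $[c,r]$.

We have $f(\theta,s)=\kappa(t\operatorname{cs}\theta-y_0)w(t)/\operatorname{sn}\theta$. Substituting (3) and differentiating gives

$$|\partial_s^kf(\theta,s)|=(\operatorname{sn}\theta)^{k-1}k!\int_0^\infty\frac{y_0+\operatorname{cs}\theta\cosh p}{(t+\cosh p)^{k+1}}\,dp.$$

The integrand is positive. Restricting to $p\in[0,1]$ shows that this expression is at least $c^kk!$ at $\theta=\theta_0$. By (S.10), $k!\ge(k/e)^k$ and the equation defining $\theta_0$,

$$\Bigl|\int f(\theta_0,s)\,\pi_1(ds)\Bigr|\ge c^k.$$

The same integral vanishes at $\theta_1$ and is Lipschitz in $\theta$. Hence $|\theta_0-\theta_1|\ge c^k$, after decreasing $c$. Finally, $|\operatorname{cs}'|$ is bounded away from zero between the two roots. ∎

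**Proof of Theorem 4.** Take $k=\lceil16\log d/\log(d/n)\rceil$. We have $\bar n/d\le(n/d)^{1/2}$, so $C\bar n/d\le(n/d)^{1/4}$ when $d/n$ is large. Lemma S.2 gives

$$\operatorname{TV}(\mathbb T_{\pi_0},\mathbb T_{\pi_1})\le C(n/d)^{1/4}+C/d\le1/10.$$

Also $c_1^k\ge d^{-1/4}$ when $d/n$ is large. Since $\mathbb E\bigl||v|-1\bigr|\le C/\sqrt d$, Lemma S.3 shows that, under prior $i$, the target is within $c_1^k/4$ of $h_i(1)$ with probability at least $0.99$.

Suppose an estimator had error below $c_1^k/4$ with probability at least $2/3$ for every law. Choosing the nearer of $h_0(1)$ and $h_1(1)$ would give a test whose two error probabilities sum to at most $2/3+0.02$. The total variation bound requires a sum of at least $0.9$, a contradiction. Since

$$k\le17\Bigl\{1+\frac{\log n}{\log(d/n)}\Bigr\},$$

we have $c_1^k/4\ge cn^{-C/\log(d/n)}$, as required. ∎

**Proof of Corollary 1.** On $\mathcal P_r$ the second moment has trace one and leading eigenvalue at least $\cos^2r>3/4$, so the target is well defined. Take $k=2$. Lemma S.2 bounds total variation by $Cd^{-1/4}+Cn/\sqrt d$, which is at most $1/10$ for small $c$.

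Under $P_{\pi,v}$ the leading eigenvector is $(\cos\theta,\sin\theta\,v/|v|,0)$, where $\theta\in(0,\pi/4)$ and

$$\tan2\theta=\frac{2y_0|v|\,\mathbb ES}{y_0^2-|v|^2\,\mathbb ES^2}.$$

The two laws have the same positive mean and different second moments. Their target coordinates at $|v|=1$ differ by a constant, and the preceding testing argument applies. ∎

## S.4 Matrix-valued observations

We use Theorem 4.2 of Klartag and Regev (2011). One party holds a unit vector $v\in\mathbb R^d$, and the other holds a subspace $E$ of dimension $d/2$. Under the promise that $v\in E$ or $v\in E^\perp$, any measurable public-coin protocol deciding between these cases with error at most $1/3$ communicates at least $cd^{1/3}$ bits.

**Proof of Proposition 1.** Identify $\mathbb R^d$ with $o^\perp$, and let $\Pi_E$ be the orthogonal projection onto $E$. Give probability $1/2$ to each of

$$A_v=\tfrac12(o+v)(o+v)^{\mathsf T},\qquad A_E=oo^{\mathsf T}+\tfrac12\Pi_E.$$

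Put $\iota=1$ if $v\in E$ and $\iota=0$ otherwise. On the invariant plane spanned by $o$ and $v$, their sum is

$$\begin{pmatrix}3/2&1/2\\1/2&(1+\iota)/2\end{pmatrix},$$

and its other eigenvalues are at most $1/2$. The mean matrix thus has eigengap at least $1/2$. The target coordinate is $\cos\theta$ with $\tan2\theta=1+\iota$. It equals $0.923\ldots$ or $0.850\ldots$, so an estimate within $0.03$ determines $\iota$.

The two parties simulate the private protocol. A public fair coin decides which of them plays each participant. For the current kernel $Q$, public randomness supplies independent proposals from $Q(\cdot\mid0)$. The party holding $A$ accepts a proposal with probability

$$e^{-\varepsilon}\,\frac{dQ(\cdot\mid A)}{dQ(\cdot\mid0)}\le1$$

and announces each decision with one bit. The first accepted proposal has law $Q(\cdot\mid A)$, and the expected number of bits is $e^\varepsilon$. Stopping after $12ne^\varepsilon$ bits adds at most $1/12$ to the error probability. The communication bound gives $12ne^\varepsilon\ge cd^{1/3}$. ∎

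## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139, 655–673.

Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy. *ICML*.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *STOC*.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.

Chang, X., Hu, Q. and Mostajeran, C. (2026). Sequential inference for Riemannian optimization via stochastic gradient descent. arXiv:2612.32956.

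Chang, X., Jiang, Y. and Hu, Q. (2026). Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 182–201.

Duchi, J. C. and Ruan, F. (2024). The right complexity measure in locally private estimation: it is not the Fisher information. *Ann. Statist.* 52.

Han, A., Mishra, B., Jawanpuria, P. and Gao, J. (2024). Differentially private Riemannian optimization. *Machine Learning* 113, 1133–1161.

Jain, P. and Thakurta, A. (2014). (Near) dimension independent risk bounds for differentially private learning. *ICML*.

Jiang, Y., Chang, X. and Hu, Q. (2026). Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762.

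Joseph, M., Mao, J. and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*; arXiv:1009.3640.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, X. et al. (2022). When does differentially private learning not suffer in high dimensions? *NeurIPS*.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 267–273.

Pautrel, T., Bouchard, F., Ginolhac, G., Mian, A. and Bellet, A. (2026). Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712.

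Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.

Reimherr, M., Bharath, K. and Soto, C. (2021). Differential privacy over Riemannian manifolds. *NeurIPS*.

Song, S., Steinke, T., Thakkar, O. and Thakurta, A. (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.

Zhang, H. and Sra, S. (2016). First-order methods for geodesically convex optimization. *COLT*.
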